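# UNDETECTED ERRORS IN THE LIMITED MEMORY CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited memory conjugate gradient method of Hager and Zhang tests whether the normalized gradient stays at distance at least $\eta$ from the span of the last $m$ search directions. We ask how long the iteration can run without either converging or failing this test. The setting is a quadratic in $n$ variables with condition number at most $\kappa$, an exact line search, and arbitrary errors of relative size $\kappa^{-\ell}$ in each step, where $\ell$ exceeds an absolute constant and $\kappa$ is sufficiently large. For fixed $\ell$ and $\eta$, and for $n-m\ge n^{2/3}$, the worst-case number of iterations before the test fails or the error is reduced by the factor $\kappa$ is $\exp\Theta(\sqrt{n-m})$. The upper bound comes from a dimension-free estimate of the total weight that the gradients place on each eigenvector. The lower bound uses a single, specially chosen error in the first search direction, after which every gradient is exactly orthogonal to the last $m$ directions. If $n-m$ exceeds a constant times $\ell\log^3\kappa$, such an error holds both this method and limited memory BFGS to the convergence factor $1-O(1/\sqrt\kappa)$.

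**Key words.** conjugate gradients, limited memory, loss of orthogonality, rounding errors, L-BFGS, Lanczos recurrence, worst-case complexity

**AMS subject classifications.** 65F10, 65G50, 90C06, 90C20

## 1. Introduction

Upper and lower bounds are derived for the number of conjugate gradient iterations, in the presence of small errors, on the problem

$$\min\{f(x):x\in\mathbb R^n\},\qquad f(x)=\tfrac12(x-x^*)^{\mathsf T}A(x-x^*),\tag{1.1}$$

where $A$ is symmetric with eigenvalues in $[1,\kappa]$. Without errors, $n$ iterations are enough. With errors, far more may be needed: Hager and Zhang [6] report 26,563 iterations on PALMER1C, a quadratic with $n=8$, and they trace the delay to a loss of orthogonality. Their algorithm L-CG_DESCENT therefore stores the space $\mathcal S_k$ spanned by the last $m$ search directions, and monitors the condition

$$\operatorname{dist}\{g_k,\mathcal S_k\}\ge\eta\|g_k\|.\tag{1.2}$$

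When the distance falls to the threshold, the iteration is interrupted and $f$ is minimized over $x_k+\mathcal S_k$.

This correction can only act on delays that the test reveals. How long a delay can the test miss? For instance, is a memory of $n/2$ directions enough to expose every delay that is more than polynomial in $n$?

In this paper, we show that the answer is governed by the difference $n-m$. Allow errors of relative size $\delta=\kappa^{-\ell}$ in each step. Let $N_*$ be the largest possible index of the first iterate at which either (1.2) fails or the error has been reduced by the factor $\kappa$. If $\ell$ and $\kappa$ exceed absolute constants and $\kappa\ge4n/\eta$, then

$$c\min\left\{e^{c\sqrt{(n-m)/\ell}},\,\kappa^{1/4}\right\}\le N_*\le Cmn\exp\left(C\sqrt{\frac{n-m}{\ell}}+C\left(\frac{m\log(1/\eta)}{\ell}\right)^{1/3}\right).\tag{1.3}$$

Hence, for fixed $\ell$ and $\eta$ and large $\kappa$, a memory of $n/2$ changes at most the constant in the exponent. Even with $\eta=1$, a polynomial bound for all large $\kappa$ holds if and only if $m=n-O(\log^2n)$.

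Our results have connections with two lines of work. Crowder and Wolfe [3] and Powell [12] showed that a wrong initial direction can replace finite termination by linear convergence. Our example also starts from a wrong direction. The difference is that the error is as small as prescribed, the rate is bounded in terms of its size, and the test (1.2) never sees it.

The second line is the finite precision theory of Paige [11] and Greenbaum [5]. Greenbaum bounds the error by polynomials that are small on tiny intervals around the eigenvalues. Musco, Musco, and Sidford [10] found $O(\log\kappa\log(1/\delta))$ intervals of width about $\delta$ on which such polynomials need degree of order at least $\kappa^{1/5}$. They expected the exponent $1/2$, and they pointed out that their result limits Greenbaum's bound rather than the iteration. Theorem 6.1 concerns a perturbed iteration itself. It gives any exponent below $1/2$ with $n-m=O(\log\kappa\log(1/\delta))$, and the exponent $1/2$ with one more logarithm. For recent work on precision requirements, see [1, 13].

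The bounds in [5, 10] do not involve a memory. The effect of memory on rounding errors is studied numerically in [2, 4], and Karimi and Vavasis [7] analyze a different test for nonlinear conjugate gradients. We know of no earlier bound, in either direction, in terms of $n-m$ and the size of the errors.

Section 2 defines the perturbed iteration. Section 3 bounds the weight of the gradients on each eigenvector, and section 4 deduces the upper bound. Section 5 constructs a perturbed iteration with perfect orthogonality, while section 6 analyzes its convergence and proves (1.3).

**Notation.** The gradient at $x_k$ is $g_k=A(x_k-x^*)$, the search direction is $d_k$, and $\mathcal S_k=\operatorname{span}\{d_j:\max(0,k-m)\le j<k\}$, where $1\le m<n$. The Euclidean norm is $\|\cdot\|$, and $E_k=\|x_k-x^*\|_A$, where $\|x\|_A^2=x^{\mathsf T}Ax$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_i$. Logarithms are natural, and $\ell=\log(1/\delta)/\log\kappa$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while $K_0,K_1,K_2$ are fixed absolute constants.

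## 2. The perturbed conjugate gradient iteration

With an exact line search, the standard iteration of L-CG_DESCENT on (1.1) is the Hestenes–Stiefel method. We call a sequence a *$\delta$-run* if it satisfies these recurrences up to errors $u_k$ and $r_k$:

$$d_0=-g_0+u_0,\qquad d_k=-g_k+\beta_{k-1}d_{k-1}+u_k,\qquad \beta_{k-1}=\frac{g_k^{\mathsf T}Ad_{k-1}}{d_{k-1}^{\mathsf T}Ad_{k-1}},\tag{2.1}$$

$$x_{k+1}=x_k+\alpha_kd_k+r_k,\qquad \alpha_k=-\frac{g_k^{\mathsf T}d_k}{d_k^{\mathsf T}Ad_k},\tag{2.2}$$

where $\|u_k\|\le\delta\|g_k\|$ and $\|Ar_k\|\le\delta\|g_k\|$. Here $g_k$ is the true gradient, so errors in a computed gradient, coefficient, or stepsize are charged to $u_k$ and $r_k$. All our results concern this model. In particular, we do not claim that a given floating point code commits the error chosen in section 5.

Sections 2–4 use the following conditions:

(C1) The eigenvalues of $A$ lie in $[1,\kappa]$, where $\kappa\ge2$.

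(C2) The iterates form a $\delta$-run with $E_k>\epsilon E_0$ for $0\le k\le N$, where $0<\epsilon<1$ and $N\ge1$.

(C3) $0<\delta\le R^{-K_0}$, where $R=2\kappa/\epsilon$ and $K_0$ is a sufficiently large absolute constant.

We scale so that $E_0=1$, and write $O^*(\delta)$ for a quantity of norm at most $R^C\delta$. Define

$$q_k=(-1)^k\frac{g_k}{\|g_k\|},\qquad b_{k+1}=\frac{\|g_{k+1}\|}{\alpha_k\|g_k\|},\qquad a_k=\frac1{\alpha_k}+\alpha_{k-1}b_k^2,$$

with $b_0=0$ and $a_0=1/\alpha_0$. Let $J_k$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{k-1}$ and off-diagonal $b_1,\dots,b_{k-1}$. The familiar link with the Lanczos process takes the following form.

**Proposition 2.1.** *If* (C1)–(C3) *hold, then $N\le R^C$, the numbers $\alpha_k$ and $b_{k+1}$ lie in $[R^{-C},R^C]$, and*

$$Aq_k=b_{k+1}q_{k+1}+a_kq_k+b_kq_{k-1}+O^*(\delta),\qquad q_k^{\mathsf T}q_{k+1}=O^*(\delta)\tag{2.3}$$

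*for $0\le k<N$. Moreover, $J_N$ is positive definite, and*

$$\|J_N^{-1}\|\le R^C,\qquad b_1\cdots b_{N-1}\ge R^{-C}\det J_N.\tag{2.4}$$

*Proof.* We have $E_k\le\|g_k\|\le\sqrt\kappa E_k$. The vectors $\beta_{k-1}d_{k-1}$ and $u_k-d_k$ form an $A$-orthogonal decomposition of $g_k$. Hence

$$\|\beta_{k-1}d_{k-1}\|\le\sqrt\kappa\|g_k\|,\qquad \|d_k\|_A\le2\sqrt\kappa\|g_k\|.$$

Suppose inductively that $E_0,\dots,E_k\le1$. Since $g_k^{\mathsf T}d_{k-1}=(Ar_{k-1})^{\mathsf T}d_{k-1}$, it follows from (2.1) that

$$g_k^{\mathsf T}d_k=-\|g_k\|^2+O^*(\delta)\le-\tfrac12\|g_k\|^2.$$

Consequently, $\|d_k\|\ge\|g_k\|/2$, $\alpha_k\in[1/(8\kappa),8]$, and

$$E_{k+1}\le\left(\sqrt{1-1/(16\kappa)}+\delta\sqrt\kappa\right)E_k\le\left(1-\frac1{64\kappa}\right)E_k.$$

This completes the induction. It also shows that $N\le64\kappa\log(1/\epsilon)$ and gives the bounds for $b_{k+1}$.

Next, $d_k^{\mathsf T}Ad_{k-1}=u_k^{\mathsf T}Ad_{k-1}=O^*(\delta)$. Thus both $g_{k+1}^{\mathsf T}d_k$ and $g_{k+1}^{\mathsf T}d_{k-1}$ are $O^*(\delta)$, and by (2.1), so is $g_{k+1}^{\mathsf T}g_k$. Since $Ad_k=(g_{k+1}-g_k)/\alpha_k+O^*(\delta)$, we obtain $\beta_k=\|g_{k+1}\|^2/\|g_k\|^2+O^*(\delta)$. Multiplying (2.1) by $A$ and substituting these two relations yields (2.3).

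Finally, $J_N=L\operatorname{diag}(1/\alpha_k)L^{\mathsf T}$, where $L$ is unit lower bidiagonal with subdiagonal entries $\|g_k\|/\|g_{k-1}\|$. The nonzero entries of $L^{-1}$ are $\pm\|g_k\|/\|g_j\|$, and $b_1\cdots b_N=(\|g_N\|/\|g_0\|)\det J_N$. This proves (2.4). □

## 3. Distribution of the gradients over the eigenvectors

The total weight that the run places on the $i$th eigenvector is

$$M_i=\sum_{k=0}^{N-1}(v_i^{\mathsf T}q_k)^2,\qquad\text{so that}\qquad\sum_{i=1}^nM_i=N.$$

Without errors, the $q_k$ are orthonormal and $M_i\le1$. In general, $M_i$ measures how often the iteration returns to $v_i$. We first compare these weights with the zeros of $\pi_k(z)=\det(zI-J_k)$. The comparison plays the role of the Thouless formula [15] for Jacobi matrices.

**Proposition 3.1.** *There is an absolute constant $K_1$ such that, if* (C1)–(C3) *hold and $y=\delta^{1/K_1}$, then*

$$\left|\sum_{i=1}^n\frac{M_i}{z-\lambda_i}-\frac{\pi_N'(z)}{\pi_N(z)}\right|\le\frac3{\operatorname{Im}z}\tag{3.1}$$

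*whenever $0\le\operatorname{Re}z\le\kappa$ and $y\le\operatorname{Im}z\le\kappa$.*

*Proof.* Write $X\approx Y$ if $|X-Y|\le\delta(R/y)^C$. Apart from sums of at most $R^C$ terms, only a fixed number of such estimates are combined below. Hence all the exponents are bounded by one absolute constant $C_*$. We take $K_1=2C_*+1$ and $K_0\ge K_1$. Then $y\le1/R$, and each error is at most $y$.

Define

$$F_k=q_k^{\mathsf T}(zI-A)^{-1}q_k,\qquad G_k=b_kq_{k-1}^{\mathsf T}(zI-A)^{-1}q_k,\qquad h_k=\frac{\pi_{k-1}}{\pi_k},$$

with $\pi_0=1$ and $G_0=h_0=0$. For $k\ge1$, the function $h_k$ is the last diagonal entry of $(zI-J_k)^{-1}$. Therefore $\operatorname{Im}h_k<0$, $|h_k|\le1/y$, and $|h_k'|\le|\operatorname{Im}h_k|/\operatorname{Im}z$. The recurrence

$$1/h_{k+1}=z-a_k-b_k^2h_k\tag{3.2}$$

also gives $|1/h_k|\le R^C/y$.

We claim that

$$G_k\approx b_k^2h_kF_k,\qquad 0\le k\le N.\tag{3.3}$$

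The argument uses an identity of Paige [11]. For $k\ge1$, let $Q=[q_0,\dots,q_{k-1}]$, let $e$ be the last coordinate vector of $\mathbb R^k$, and put $w=Q^{\mathsf T}q_k$. By (2.3),

$$(zI-A)Q=Q(zI-J_k)-b_kq_ke^{\mathsf T}+O^*(\delta).\tag{3.4}$$

Write $Q^{\mathsf T}Q=I+U+U^{\mathsf T}$ with $U$ strictly upper triangular, and let $H=J_kU-UJ_k$. The symmetry of $Q^{\mathsf T}AQ$ implies that

$$H-H^{\mathsf T}=b_k(we^{\mathsf T}-ew^{\mathsf T})+O^*(\delta).$$

Both $H$ and $we^{\mathsf T}$ are upper triangular, and their diagonals are $O^*(\delta)$ by the second part of (2.3). Hence $H=b_kwe^{\mathsf T}+O^*(\delta)$. Since $(zI-J_k)^{-1}$ commutes with $J_k$, the matrix $(zI-J_k)^{-1}H$ has trace zero. It follows that $b_kw^{\mathsf T}(zI-J_k)^{-1}e\approx0$. Multiplying (3.4) on the left by $b_kq_k^{\mathsf T}(zI-A)^{-1}$ and on the right by $(zI-J_k)^{-1}e$ now gives (3.3).

Multiplying the recurrence in (2.3) by $q_k^{\mathsf T}(zI-A)^{-1}$ gives $(z-a_k)F_k\approx1+G_k+G_{k+1}$. With (3.2) and (3.3), this becomes

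$$F_k\approx h_{k+1}(1+G_{k+1}).\tag{3.5}$$

We differentiate (3.2), multiply by $F_k$, and apply (3.5) and (3.3):

$$F_k-b_k^2h_k'F_k=-\frac{h_{k+1}'}{h_{k+1}^2}F_k\approx-\frac{h_{k+1}'}{h_{k+1}}-b_{k+1}^2h_{k+1}'F_{k+1}.$$

The sum over $k$ telescopes. Since $\pi_N=1/(h_1\cdots h_N)$, we obtain

$$\sum_{k=0}^{N-1}F_k-\frac{\pi_N'}{\pi_N}\approx-b_N^2h_N'F_N\approx-\frac{h_N'}{h_N}G_N.\tag{3.6}$$

The left side is the expression in (3.1).

To bound the right side, write $h_N=|h_N|e^{-\mathrm i\vartheta}$ with $0<\vartheta<\pi$, and $G_N=X+\mathrm iY$. The real matrix $-\operatorname{Im}(zI-A)^{-1}$ is positive definite. The Cauchy–Schwarz inequality, (3.3), and (3.5) yield

$$\begin{aligned}
Y^2&\le b_N^2\operatorname{Im}F_{N-1}\operatorname{Im}F_N\approx\operatorname{Im}\big(h_N(1+G_N)\big)\operatorname{Im}(G_N/h_N)\\
&=Y^2\cos^2\vartheta-X^2\sin^2\vartheta-\sin\vartheta\,(Y\cos\vartheta+X\sin\vartheta).
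\end{aligned}$$

Thus $t=|G_N|\sin\vartheta$ satisfies $t^2\le t+1$, so $t\le2$. Since $|h_N'/h_N|\le\sin\vartheta/\operatorname{Im}z$, the right side of (3.6) has modulus at most $2/\operatorname{Im}z$. The error in (3.6) is at most $y\le1/\operatorname{Im}z$. □

We now show that the weight on an eigenvector is controlled by its rank from the bottom of the spectrum, whatever the dimension.

**Theorem 3.2.** *If* (C1)–(C3) *hold and $T=K_1/\ell$, then*

$$M_i\le8e^{2\sqrt{iT}},\qquad 1\le i\le n.$$

*Proof.* Let $\Phi(z)=\sum_jM_j\log|z-\lambda_j|-\log|\pi_N(z)|$. The norm of its gradient is the left side of (3.1). Integrating along the segments that join $\mathrm iy$, $\mathrm i\kappa$, $\lambda_i+\mathrm i\kappa$, and $\lambda_i+\mathrm iy$ gives

$$|\Phi(\lambda_i+\mathrm iy)-\Phi(\mathrm iy)|\le6\log(\kappa/y)+3.$$

The corner entry of $(zI-J_N)^{-1}$ has modulus $b_1\cdots b_{N-1}/|\pi_N(z)|$, and this is at most $1/\operatorname{Im}z$. Hence, by (2.4) and for $K_0$ sufficiently large,

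$$|\pi_N(\lambda_i+\mathrm iy)|\ge yR^{-C}\det J_N,\qquad |\pi_N(\mathrm iy)|\le(1+yR^C)^N\det J_N\le2\det J_N.$$

These estimates combine to give

$$\sum_jM_j\log\frac{|\lambda_i+\mathrm iy-\lambda_j|}{|\mathrm iy-\lambda_j|}\ge-7\log(1/y)-C\log R\ge-8\log(1/y).$$

The logarithm on the left is at most $0$ for $j>i$, at most $\log y$ for $j=i$, and at most $\log(\lambda_i/\lambda_j)$ for $j<i$. Therefore

$$M_i\le8+\sum_{j<i}\Delta_{ji}M_j,\qquad \Delta_{ji}=\frac{\log(\lambda_i/\lambda_j)}{\log(1/y)}.$$

We substitute this inequality into itself repeatedly. Each chain $j_s<\dots<j_1<i$ contributes 8 times a product of $s$ nonnegative factors whose sum is at most $\log\kappa/\log(1/y)=T$. Such a product is at most $(T/s)^s\le T^s/s!$, and there are at most $i^s/s!$ chains of length $s$. Hence

$$M_i\le8\sum_{s\ge0}\frac{(iT)^s}{(s!)^2}\le8e^{2\sqrt{iT}}.\qquad\square$$

## 4. An iteration bound when the test is passed

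Summing Theorem 3.2 over $i$ gives a bound that needs no memory:

$$N\le8ne^{2\sqrt{nT}}.\tag{4.1}$$

The test improves this bound for the following reason. If $m$ consecutive gradients are orthogonal, then their span meets the span of the lowest $n-m+1$ eigenvectors. Every $m$ iterations must then use up some of the limited weight available to these eigenvectors.

**Theorem 4.1.** *Suppose that* (C1)–(C3) *hold, together with the following condition:*

(C4) *Inequality* (1.2) *holds for $0\le k\le N$, where $4n\delta\le\eta\le1$.*

*If $T=K_1/\ell$ and $V=1+m\log(1/\eta)$, then*

$$N\le26\,mn\exp\left(2\sqrt{(n-m+1)T}+4(VT)^{1/3}\right).$$

*Proof.* Let $\hat q_j$ be the unit vector along $(-1)^j(g_j-u_j)$, so that $\|\hat q_j-q_j\|\le2\delta$. By (2.1), $\hat q_j\in\mathcal S_k$ whenever $k-m<j<k$.

Let $Y$ be a matrix whose columns are $m$ consecutive vectors $\hat q_j$ with $j<N$. By (C4), each column is at distance at least $\eta-2\delta$ from the span of the preceding columns. Hence the singular values $s_1\le\dots\le s_m$ of $Y$ satisfy

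$$\prod_js_j^2\ge(\eta-2\delta)^{2m}\ge e^{-2V},\qquad\sum_js_j^2=m.$$

Fix an integer $r\in[1,m]$. The arithmetic-geometric mean inequality gives $\prod_{j>r}s_j^2\le e^r$, and therefore $s_r^2\ge e^{-1-2V/r}$.

The left singular vectors for $s_r,\dots,s_m$ span a space of dimension $m-r+1$. This space contains a unit vector $v$ in the span of $v_1,\dots,v_{n-m+r}$. It follows that

$$e^{-1-2V/r}\le\|Y^{\mathsf T}v\|^2\le\sum_{i\le n-m+r}\|Y^{\mathsf T}v_i\|^2.$$

We sum over $\lfloor N/m\rfloor$ disjoint blocks. Replacing $q_j$ by $\hat q_j$ changes each $M_i$ by at most $4\delta N\le1$, so Theorem 3.2 gives

$$\lfloor N/m\rfloor e^{-1-2V/r}\le9ne^{2\sqrt{(n-m+r)T}}.$$

Hence

$$N\le26\,mn\exp\left(2V/r+2\sqrt{(n-m+r)T}\right).$$

By (4.1), this inequality also holds for $r>m$. The choice $r=\lceil(V^2/T)^{1/3}\rceil$ completes the proof. □

*Remark.* For L-CG_DESCENT, Theorem 4.1 covers the iterations before the first subspace problem. Condition (C3) requires $\delta$ to be below a fixed power of $1/\kappa$, so the theorem does not cover PALMER1C in double precision.

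## 5. A perturbed iteration with perfect orthogonality

We first build a run in a space of functions, where all the directions are conjugate. We then compress it to finite dimension by a quadrature rule that preserves conjugacy within every window of $m+1$ directions. The function space comes from the theory of finite gap Jacobi matrices [14], with the spectrum written as the preimage of an interval under a rational function, as in [16]. The symbols $a_k$ and $b_k$ are defined afresh in this section.

Let $D=\operatorname{diag}(t_1,\dots,t_p)$ with $t_1<\dots<t_p$, and let $w\in\mathbb R^p$ be a unit vector with no zero component. For real $s$, let $\nu_s$ be the spectral measure of $D+sww^{\mathsf T}$ with respect to $w$. The Sherman–Morrison formula gives

$$\int\frac{d\nu_s(x)}{z-x}=\frac1{\varphi(z)-s},\qquad\varphi(z)=\frac1{w^{\mathsf T}(zI-D)^{-1}w}.$$

The rational function $\varphi$ has a denominator $S$ of degree $p-1$, and $\varphi(z)=z+O(1)$ at infinity. It increases from $-\infty$ to $\infty$ on each of the $p$ intervals into which its poles divide the real line.

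Fix $b_0>0$. The set $\mathcal B=\{x\in\mathbb R:|\varphi(x)|\le2b_0\}$ consists of $p$ disjoint closed intervals. It is the union of the spectra of $D+sww^{\mathsf T}$ for $|s|\le2b_0$. We assume that $\mathcal B\subset[1,\kappa]$. Off $\mathcal B$, define the analytic function $\zeta$ by

$$b_0(\zeta+1/\zeta)=\varphi,\qquad|\zeta|<1.$$

On $\mathcal B$ we use boundary values from above, so that $\zeta=e^{-\mathrm i\theta}$ with $\theta\in[0,\pi]$.

Let $\nu$ be the average of $\nu_s$ when $s$ has the semicircle distribution on $[-2b_0,2b_0]$. The Cauchy transform of $\nu$ is $\zeta/b_0$, and hence

$$d\nu=\frac{\sin\theta}{\pi b_0}\,dx\quad\text{on }\mathcal B.\tag{5.1}$$

Let $P_k$ be the orthonormal polynomials for $\nu$, with recurrence coefficients $a_k$ and $b_{k+1}>0$ for $k\ge0$. Put $\psi_{-1}=1$ and

$$\psi_k(z)=b_0\int\frac{P_k(x)}{z-x}\,d\nu(x),\qquad k\ge0.$$

For $k\ge-1$, we have $\psi_k=P_k\zeta+Q_k$, where $Q_k$ is a real polynomial and $P_{-1}=0$. Orthogonality gives $\psi_k=O(z^{-k-1})$ at infinity, and the recurrence for $P_k$ gives

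$$z\psi_k=b_{k+1}\psi_{k+1}+a_k\psi_k+b_k\psi_{k-1},\qquad k\ge0.\tag{5.2}$$

**Proposition 5.1.** *Let $d\rho=dx/(2\pi b_0\sin\theta)$ on $\mathcal B$. The functions $\psi_k$, $k\ge-1$, are orthonormal in the real inner product $\int\operatorname{Re}(\psi\bar\chi)\,d\rho$. Moreover, $S\operatorname{Re}(\psi_j\bar\psi_k)$ agrees on $\mathcal B$ with a polynomial of degree at most $p-1+|j-k|$.*

*Proof.* The function $\Gamma=1/(b_0(1/\zeta-\zeta))$ is analytic off $\mathcal B$, behaves like $1/z$ at infinity, and equals $-\mathrm i/(2b_0\sin\theta)$ on $\mathcal B$. Its singularities at the endpoints are inverse square roots. Collapsing a large circle onto $\mathcal B$ gives

$$\int\operatorname{Re}(\psi_j\psi_k)\,d\rho=\frac1{2\pi\mathrm i}\oint\psi_j\psi_k\Gamma\,dz.$$

For $j=k=-1$, this shows that $\rho$ has mass 1. In all other cases the integrand is $O(z^{-2})$, and the integral vanishes. Since $\operatorname{Im}\psi_k=-P_k\sin\theta$, we then have

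$$\int\operatorname{Re}(\psi_j\bar\psi_k)\,d\rho=2\int\operatorname{Im}\psi_j\operatorname{Im}\psi_k\,d\rho=\int P_jP_k\,d\nu.$$

This proves orthonormality.

Next, $\psi_k^*=P_k/\zeta+Q_k$ equals $\bar\psi_k$ on $\mathcal B$ and is $O(z^{k+1})$ at infinity. Hence

$$\tfrac12(\psi_j\psi_k^*+\psi_j^*\psi_k)=P_jP_k+Q_jQ_k+\frac{\varphi}{2b_0}(P_jQ_k+Q_jP_k)$$

is a rational function with denominator $S$ that is $O(z^{|j-k|})$ at infinity. □

The degree in Proposition 5.1 depends on $j$ and $k$ only through $|j-k|$. Consequently, a single quadrature rule can serve every window.

**Proposition 5.2.** *If $n\ge m+p+2$, then there is a problem* (1.1) *with eigenvalues in $\mathcal B$, and an infinite $b_0$-run whose only nonzero error is $u_0$, such that*

$$\operatorname{dist}\{g_k,\mathcal S_k\}=\|g_k\|,\qquad E_k^2=\min_{\deg P\le k,\ P(0)=1}\int\frac{P(x)^2}{x^2}\,d\nu(x)\tag{5.3}$$

*for all $k$. From $x_0$ and $d_0$, with an exact line search, the same iterates are generated by L-CG_DESCENT as specified in* [6, section 5], *and by L-BFGS* [9] *with any positive multiples of $I$ as starting matrices, for any memory between 1 and $m$.*

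*Proof.* Let $\tau_k=-\psi_k(0)/b_0$. Thus $\tau_{-1}=-1/b_0$, while for $k\ge0$ the numbers $\tau_k=\int P_kx^{-1}d\nu$ are the coefficients of $1/x$ in the basis $P_k$. By orthogonality, $\tau_kP_k(0)=\int P_k^2x^{-1}d\nu>0$. Hence $(-1)^k\tau_k>0$ for all $k\ge-1$. On $\mathcal B$, define

$$Z_k=b_k(\tau_k\psi_{k-1}-\tau_{k-1}\psi_k)/x,\qquad k\ge0.\tag{5.4}$$

Applying (5.2) at $x$ and at $0$ gives the pointwise identity

$$Z_{k+1}=Z_k-\tau_k\psi_k.\tag{5.5}$$

Since the $b_k$ are bounded and $\tau_k\to0$, we have $Z_k\to0$ in $L^2(\rho)$. It follows that $Z_k=\sum_{j\ge k}\tau_j\psi_j$. In the inner product of Proposition 5.1, we therefore have

$$\langle\psi_j,\psi_k\rangle=\begin{cases}1,&j=k,\\0,&0<|j-k|\le m,\end{cases}\qquad\langle Z_k,\psi_k\rangle=\tau_k,\qquad\langle Z_k,Z_k\rangle=\sum_{j\ge k}\tau_j^2.\tag{5.6}$$

The last sum is the squared distance in $L^2(\nu)$ from $1/x$ to the polynomials of degree less than $k$. This is the minimum in (5.3).

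By Proposition 5.1 and (5.4), every integrand in (5.6) lies in the space

$$\mathcal V=\{q/(x^2S):\deg q\le m+p+1\},$$

which also contains the constants. We now use the classical extremal argument for quadrature rules [8]. Consider the positive measures on $\mathcal B$ that agree with $\rho$ on $\mathcal V$. They form a nonempty, weakly compact set, so one of them, $\omega$, maximizes the integral of $x^{m+p+2}/(x^2S)$.

The integrals of $x^j/(x^2S)$ against $\omega$, for $0\le j\le m+p+2$, then form a boundary point of the convex cone of all such moment vectors. A supporting hyperplane gives a nonzero polynomial $q$ of degree at most $m+p+2$ such that $q/(x^2S)$ is nonnegative on $\mathcal B$ and vanishes on the support of $\omega$. Support points in the interior of $\mathcal B$ are multiple zeros of $q$. Thus, if $\omega$ has $n_1$ atoms at endpoints and $n_2$ atoms in the interior, then $n_1+2n_2\le m+p+2$.

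At the endpoints, $\zeta=\pm1$ and all the $\psi_k$ are real. Hence the $\psi_k$ and $Z_k$ belong to a real subspace of $L^2(\omega)$ of dimension $n_1+2n_2$, in which (5.4)–(5.6) remain valid. Let $A$ be multiplication by $x$ on this space. We add unused coordinates to reach dimension $n$, and set

$$x_k-x^*=A^{-1/2}Z_k,\qquad d_k=b_k\tau_{k-1}A^{-1/2}\psi_k.$$

Then $g_k=A^{1/2}Z_k$ and $E_k=\|Z_k\|$. By (5.4),

$$d_k=-g_k+b_k\tau_kA^{-1/2}\psi_{k-1}.$$

For $k=0$, the last term is $u_0$, and $\|u_0\|\le b_0\tau_0\le b_0\|Z_0\|\le b_0\|g_0\|$. For $k\ge1$, the last term is a positive multiple of $d_{k-1}$. The multiplier is $\beta_{k-1}$ because $d_k^{\mathsf T}Ad_{k-1}=0$.

By (5.5) and (5.6), $x_{k+1}$ is the exact minimizer along $d_k$. If $k-m\le j<k$, then $Z_{j+1}$ and $\psi_{j+1},\dots,\psi_{k-1}$ are all orthogonal to $\psi_j$. Hence $g_k^{\mathsf T}d_j=0$, which proves (5.3).

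L-CG_DESCENT never enters the subspace, by (5.3), and it never truncates $\beta_k$, since $\beta_k>0$. In L-BFGS, the stored directions are mutually conjugate and orthogonal to $g_k$. The two-loop recursion then returns a positive multiple of the component of $-g_k$ that is conjugate to them. This component is $d_k$. □

## 6. Convergence analysis of the example

It remains to choose $D$, $w$, and $b_0$ so that the minimum in (5.3) decreases slowly. As in [10], we spread the points over all scales between $1$ and $\kappa$ and estimate a weighted average of $\log|P|$.

**Theorem 6.1.** *There are absolute constants $K_2$ and $\kappa_0$ with the following property. Suppose that $\kappa\ge\kappa_0$, $0<\delta\le1/\kappa$, and*

$$\frac1{\log\kappa}\le\sigma\le\frac12-\frac1{\log\kappa},\qquad n-m\ge3+\frac{K_2\sigma^2}{1-2\sigma}\log\kappa\,\log\frac1\delta.$$

*Then there is a problem* (1.1) *with eigenvalues in $[1,\kappa]$, and a $\delta$-run whose only nonzero error is $u_0$, such that for all $k$,*

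$$\operatorname{dist}\{g_k,\mathcal S_k\}=\|g_k\|,\qquad E_k\ge\frac14\exp\left(-\frac{5k}{\sigma\kappa^\sigma}\right)E_0.$$

*The same iterates are generated by L-CG_DESCENT and L-BFGS, as in Proposition 5.2.*

*Proof.* Put $B=\log(1/\delta)$, $p=\lceil K_2\sigma^2B\log\kappa/(1-2\sigma)\rceil$, and $h=(\log\kappa)/p$. We will choose $K_2\ge1$ first and $\kappa_0$ afterwards. Since $\sigma B\ge1$ and $p\le K_2B^3+1$, we have

$$hB\le\frac{1-2\sigma}{K_2\sigma^2},\qquad\sigma h\le1,\qquad\delta\le h\le B.\tag{6.1}$$

Let $\mu$ be the measure on $[1,\kappa]$ with density $x^{-1-\sigma}+4\kappa^{-1-\sigma}$. This density is at most $5x^{-1-\sigma}$, and the total mass satisfies $3/(5\sigma)\le|\mu|\le5/\sigma$. Divide $[1,\kappa]$ into the cells $X_i=[e^{(i-1)h},e^{ih}]$, and set

$$\mu_i=\mu(X_i),\qquad t_i=e^{(i-1/2)h},\qquad W=\sum_it_i^2\mu_i,\qquad w_i=t_i\sqrt{\mu_i/W},\qquad b_0=\delta^4.$$

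Each $t_i$ is at distance at least $\delta/2$ from the ends of its cell. Since $\mu_i\ge h\kappa^{-\sigma}$ and $W\le\kappa^3$, we also have $w_i^2\ge\delta^5$.

For $|s|\le2b_0$, standard perturbation bounds show that the $i$th eigenvalue of $D+sww^{\mathsf T}$ is within $2\delta^4$ of $t_i$, with a unit eigenvector within $C\delta^3$ of the $i$th coordinate vector. Hence $\mathcal B\subset[1,\kappa]$ and $\nu(X_i)\ge w_i^2/4$. We take the run given by Proposition 5.2.

Let $\hat\mu$ be obtained by rescaling $\nu$ on each cell so that $\hat\mu(X_i)=\mu_i$. By (5.1), its density on $X_i$ is at most $\mu_i\delta^{-10}$. Moreover, $x^{-2}d\nu\ge d\hat\mu/(8W)$. The Sherman–Morrison formula gives $\|(D+sww^{\mathsf T})^{-1}w\|^2\le2\|D^{-1}w\|^2$ for $|s|\le2b_0$, so $E_0^2\le2|\mu|/W$. If $P$ attains the minimum in (5.3), then Jensen's inequality yields

$$\frac{E_k^2}{E_0^2}\ge\frac1{16|\mu|}\int P^2\,d\hat\mu\ge\frac1{16}\exp\left(\frac2{|\mu|}\int\log|P|\,d\hat\mu\right).$$

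The minimizer $P$ is an orthogonal polynomial for $x^{-1}d\nu$. It is therefore a product of $k$ factors $1-x/r$ with $r\in[1,\kappa]$, and it suffices to prove that

$$\int\log|1-x/r|\,d\hat\mu(x)\ge-\frac{3\kappa^{-\sigma}}{\sigma^2},\qquad r\in[1,\kappa].\tag{6.2}$$

We first compare $\hat\mu$ with $\mu$. In the variable $u=\log(x/r)$, the integrand is $\phi(u)=\log|1-e^u|$ and the cells have length $h$. Since $\sigma h\le1$, we have $\mu_i\le Chr^{-\sigma}e^{-\sigma u}$ at every point $u$ of the $i$th cell.

On a cell that does not meet $(-h,h)$, the two integrals differ by at most $\mu_i$ times the variation of $\phi$ on that cell. Together, these cells contribute at most

$$Chr^{-\sigma}\int_{|u|\ge h}\frac{e^{(1-\sigma)u}}{|1-e^u|}\,du\le Chr^{-\sigma}\left(\frac1\sigma+\log\frac1\delta\right)\le ChBr^{-\sigma}.$$

At most three cells meet $(-h,h)$. On each of them, $\mu_i\le Chr^{-\sigma}$ and $\phi\le2h\le2B$. A probability density bounded by $\delta^{-10}$ gives $\log|x-r|$ a mean of at least $\log(\delta^{10}/2)-1$. Hence $\int_{X_i}\phi\,d\hat\mu\ge-CB\mu_i$ on these cells.

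Altogether, replacing $\mu$ by $\hat\mu$ lowers the integral by at most $ChBr^{-\sigma}$, where $C$ does not depend on $K_2$. By (6.1), we can choose $K_2$ so that

$$\int\phi\,d\hat\mu\ge\int\phi\,d\mu-\frac{1-2\sigma}{2\sigma^2}r^{-\sigma}.\tag{6.3}$$

We now estimate $\int\phi\,d\mu$. Put $t=\sigma\log(\kappa/r)\ge0$. We have

$$\int_0^\infty\log|1-x/r|\,x^{-1-\sigma}dx=\frac\pi\sigma\cot(\pi\sigma)\,r^{-\sigma}\ge\frac{1-2\sigma}{\sigma^2}r^{-\sigma},$$

$$\int_\kappa^\infty\log|1-x/r|\,x^{-1-\sigma}dx\le\int_\kappa^\infty\log(x/r)\,x^{-1-\sigma}dx=\frac{\kappa^{-\sigma}}{\sigma^2}(t+1),$$

$$\int_0^\kappa\log|1-x/r|\,dx=(\kappa-r)\log(\kappa/r-1)-\kappa\ge\kappa\big(\log(\kappa/r)-2\big).$$

The first line is a classical Mellin integral, followed by the concavity of $x\cot x$ on $(0,\pi/2]$. The logarithm is negative for $0<x<1$, so omitting that range only increases the integrals. Combining the three lines with (6.3) gives

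$$\int\phi\,d\hat\mu\ge\frac{\kappa^{-\sigma}}{\sigma^2}\left[\frac{1-2\sigma}2e^t-t-1+4\sigma t-8\sigma^2\right].$$

If $\sigma\ge1/4$, the bracket is at least $-1-8\sigma^2\ge-3$. If $\sigma\le1/4$, it is at least $e^t/4-t-3/2\ge-\log4-1/2\ge-3$. This proves (6.2). □

The largest admissible $\sigma$ gives the order of the Chebyshev convergence factor.

**Corollary 6.2.** *If $\kappa\ge\kappa_0$, $0<\delta\le1/\kappa$, and $n-m\ge C\log^2\kappa\,\log(1/\delta)$, then the run in Theorem 6.1 can be chosen so that*

$$E_k\ge\tfrac14e^{-55k/\sqrt\kappa}E_0\quad\text{for all }k.$$

*Proof.* We may assume that $\log\kappa_0\ge4$. Take $\sigma=1/2-1/\log\kappa$, so that $\sigma\ge1/4$ and $\kappa^\sigma=\sqrt\kappa/e$. □

Without the error $u_0$, the same problem is solved in at most $n$ iterations. We finish by combining the upper and lower bounds.

**Corollary 6.3.** *There is an absolute constant $\ell_0$ with the following property. Let $1\le m<n$, $0<\eta\le1$, $\ell\ge\ell_0$, and $\kappa\ge\max\{\kappa_0,4n/\eta\}$. For a $\kappa^{-\ell}$-run on a problem* (1.1) *with eigenvalues in $[1,\kappa]$, consider the first index at which either $E_k\le E_0/\kappa$ or* (1.2) *fails. The largest possible value $N_*$ of this index satisfies* (1.3).

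*Proof.* Take $\epsilon=1/\kappa$, so that $R\le\kappa^3$, and let $\ell_0=3K_0$. Then (C3) holds, $4n\delta\le\eta$, and $T\le1$. Theorem 4.1, applied to the iterates before the first such index, gives the upper bound.

If $n-m<3+2K_2\ell$, the lower bound follows from $N_*\ge1$ by taking $c$ small. Otherwise, define $\sigma$ by

$$\sigma\log\kappa=\min\left\{\sqrt{\frac{n-m-3}{2K_2\ell}},\ \frac{\log\kappa}4\right\}\ge1.$$

The hypotheses of Theorem 6.1 hold. Its run never fails (1.2), and $E_k\le E_0/\kappa$ requires

$$k\ge\tfrac15\sigma\kappa^\sigma\log(\kappa/4)\ge\kappa^\sigma/10.\qquad\square$$

## 7. Conclusions

The orthogonality test of the limited memory conjugate gradient method has been analyzed for quadratics, with an exact line search and errors of relative size $\kappa^{-\ell}$. For fixed $\ell\ge\ell_0$ and $\eta$, large $\kappa$, and $n-m\ge n^{2/3}$, the longest delay that the test can miss is $\exp\Theta(\sqrt{n-m})$ iterations. When $\eta\ge e^{-1/m}$, the same estimate holds for every $m$, up to the factor $mn$. Raising the threshold cannot remove the delay, since the gradients in the example are exactly orthogonal to the stored directions. Using the memory in every iteration, as L-BFGS does, leaves the example unchanged.

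We do not know whether the cube root term in (1.3) is needed when $\eta$ is fixed and $m$ is very close to $n$. The upper bound also stops at the first subspace problem, so the behavior of L-CG_DESCENT after that point remains open.

## REFERENCES

[1] N. Amsel et al., *Linear systems and eigenvalue problems: Open questions from a Simons workshop*, arXiv:2602.05394, 2026.

[2] J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal, and D. Orban, *Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems*, arXiv:2605.23761, 2026.

[3] H. P. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972), pp. 431–433.

[4] D. Ek and A. Forsgren, *Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function*, arXiv:1809.10590, 2018.

[5] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

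[6] W. W. Hager and H. Zhang, *The limited memory conjugate gradient method*, SIAM J. Optim., 23 (2013), pp. 2150–2168.

[7] S. Karimi and S. Vavasis, *Detecting and correcting the loss of independence in nonlinear conjugate gradient*, arXiv:1202.1479, 2012.

[8] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[9] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45 (1989), pp. 503–528.

[10] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms, 2018; arXiv:1708.07788.

[11] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[12] M. J. D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Program., 11 (1976), pp. 42–49.

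[13] M. Sinha, *Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066, 2026.

[14] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, AMS, Providence, RI, 2000.

[15] D. J. Thouless, *A relation between the density of states and range of localization for one dimensional random systems*, J. Phys. C, 5 (1972), pp. 77–81.

[16] P. Yuditskii, *Killip–Simon problem and Jacobi flow on GMP matrices*, Adv. Math., 323 (2018), pp. 811–865.
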